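# Single-Policy Concentrability without Bradley–Terry: Minimax-Optimal Offline Alignment via χ²-Regularized Win-Rate Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) proved that χ²-Preference Optimization (χPO) resists overoptimization: its regret to a comparator policy depends only on how well the data covers that comparator. Their theorem requires Bradley–Terry preferences, a class that contains the exact reward, and a bound $V_{\max}$ on every implicit reward in the class. Does single-policy concentrability need any of these?

We show that it needs none of them. We allow any preference model under which the win rate against the reference policy increases with the reward at rate at least $\kappa$. The model may be intransitive and may change arbitrarily from prompt to prompt. The class $\mathcal R$ need only contain a function whose reward gaps are correct within a factor $\Lambda$. From $n$ comparisons, our algorithm attains regret $O\big(\kappa^{-1}\sqrt{\Lambda\,\mathcal C^{\pi^\star}\log|\mathcal R|/n}\big)$, with no approximation error and no charge for the unknown preference model. We determine the minimax regret of this problem up to absolute constants. In the original Bradley–Terry setting, we also show that post-processing one χPO fit improves the factor $V_{\max}e^{2R_{\max}}$ to $e^{R_{\max}/2}$, for all comparators at once, with regularization chosen from data.

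## 1 Introduction

Language models are commonly aligned by fitting a reward, explicit or implicit, to a fixed set of pairwise comparisons and then moving the policy toward responses that score well (Christiano et al., 2017; Rafailov et al., 2023). The fitted reward is unreliable on responses that the data rarely contains, so a policy that pursues it too far gets worse (Gao et al., 2023). The standard theoretical evidence that a method resists this *overoptimization* is a regret bound that involves the coverage of the comparator alone. Huang et al. (2024) proved such a *single-policy concentrability* bound for χPO.

Their proof needs an accurate estimate of the reward. It obtains one by assuming that the same known logistic law converts rewards into preferences at every prompt. Real annotators are careful on some prompts and nearly random on others. If the law is unknown and varies with the prompt, then the size of the reward is not identified, and the preference probabilities at a new prompt cannot be estimated. There are two natural guesses about what happens then.

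- *The parametric model is essential.* Pessimism weighs estimated gains against coverage. Without estimates of the gains, one should expect a slower rate or an error that never vanishes.
- *The parametric model is a convenience.* Choosing a good policy may require much less than estimating either the reward or the preferences.

We prove that the second guess is correct.

### 1.1 Contributions

We introduce *χ²-regularized win-rate forecasting* (χWF) and prove three upper bounds. The table lists the factor that multiplies $\sqrt{\mathcal C^{\pi^\star}\log(|\mathcal R|/\delta)/n}$ in each, up to constants.

| Result | Preferences | Reward class | Factor | Tuned to $\pi^\star$ |
|---|---|---|---|---|
| Huang et al. (2024) | Bradley–Terry | exact, bounded by $V_{\max}$ | $V_{\max}e^{2R_{\max}}$ | yes |
| Theorem 3.1 | any with win-rate slope $\ge\kappa$ | gaps within factor $\Lambda$ | $\sqrt\Lambda/\kappa$ | yes |
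| Theorem 3.2 | any with win-rate slope in $[\kappa,\Gamma\kappa]$ | exact | $\sqrt\Gamma/\kappa$ | no |
| Theorem 3.3 | Bradley–Terry | exact | $e^{R_{\max}/2}$ | no |

Theorem 3.1 is the main result. The setting of Huang et al. is its special case $\Lambda=1$, $\kappa=e^{-R_{\max}}/4$, where it already improves their bound. In short:

> *The $n^{-1/2}$ single-policy concentrability rate is attainable with no link function and with rewards modeled only up to constant factors.*

Two further results show what is optimal. Theorem 4.1 gives the minimax regret for every sample size and every $\Lambda\in[1,\infty]$. It shows that Theorem 3.1 is sharp in all parameters for large $n$, and that a class which only ranks responses correctly yields the slower rate $n^{-1/3}$. Theorem 4.2 shows that the factor $\sqrt\Gamma$ paid for not tuning is necessary up to a logarithm.

Our claims for χWF are statistical. It keeps a weight for each member of $\mathcal R$, so it is much more expensive than χPO. The method of Theorem 3.3 needs only one χPO fit and a scalar calibration. All of our methods output a reweighting of the reference policy, which need not belong to a prescribed policy class.

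**Technical highlights.** First, χ²-regularization does not need a score that is close to the reward. Closeness to *some* increasing transformation of the reward with slope at least $\kappa$ is enough, and the transformation may depend on the prompt. Second, such a score can be learned at cost $\log|\mathcal R|$, even though the true win rate cannot be learned. We let each candidate reward correct the learner's forecast, and combine the corrections by the fixed-point method for *second-guessing experts* (Vovk, 2007; Chernov et al., 2010). A concave upper bound on regret, built into the corrections, gives the sharp factor $\sqrt\Lambda$.

### 1.2 Paper Organization

Section 2 gives background. Section 3 presents χWF and the upper bounds, Section 4 establishes optimality, and Section 5 derives the main theorem from three lemmas. Section 6 concludes. The appendices contain related work, an implementation from samples, and the remaining proofs.

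**Notation.** We write $z_+=\max\{z,0\}$, $z_-=(-z)_+$ and $\sigma(z)=1/(1+e^{-z})$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. At a prompt $x$, functions of the response are vectors with inner product $\langle g,h\rangle=\sum_a\pi_{\rm ref}(a|x)g(a)h(a)$ and norm $\|\cdot\|$. We omit $x$ when it is clear. A *density* is a vector $w\ge0$ with $\langle w,1\rangle=1$.

## 2 Background

### 2.1 Alignment from Offline Preferences

The prompt space $\mathcal X$ is countable. The response space $\mathcal A$ is finite; Appendix B extends the main theorem to countable $\mathcal A$. The reference policy $\pi_{\rm ref}$ is known and has full support. The prompt distribution $\rho$ is unknown.

The data consists of $n$ independent triples $(x,a_+,a_-)$. To generate one, draw $x\sim\rho$, draw $a,a'$ independently from $\pi_{\rm ref}(\cdot|x)$, and declare $a$ the winner with probability $P(a\succ a'|x)$. We require $P(a\succ a'|x)+P(a'\succ a|x)=1$.

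For a reward $r^\star:\mathcal X\times\mathcal A\to[0,R_{\max}]$, the value and the concentrability of a policy are
$$
J(\pi)=\mathbb E_{x\sim\rho,\,a\sim\pi(\cdot|x)}[r^\star(x,a)],\qquad \mathcal C^\pi=\mathbb E_{x\sim\rho}\big\|\pi/\pi_{\rm ref}\big\|^2 .
$$

**The χPO guarantee.** Let $\Pi$ be a finite class of policies with full support, and let $\phi(z)=z+\log z$. For $\beta>0$, each $\pi\in\Pi$ has the implicit reward $r_\pi=\beta\phi(\pi/\pi_{\rm ref})$. χPO returns
$$
\arg\max_{\pi\in\Pi}\sum_{(x,a_+,a_-)}\log\sigma\Big(\mathrm{clip}_{2R_{\max}}\big[r_\pi(x,a_+)-r_\pi(x,a_-)\big]\Big),\tag{1}
$$
where $\mathrm{clip}_R$ is projection onto $[-R,R]$. Huang et al. (2024, Theorem 3.1) make three assumptions.

1. *Bradley–Terry:* $P(a\succ a'|x)=\sigma(r^\star(x,a)-r^\star(x,a'))$.
2. *Policy realizability:* some $r_\pi$ equals $r^\star$ up to a function of $x$.
3. *Boundedness:* $|r_\pi(x,a)-r_\pi(x,a')|\le V_{\max}$ for all $\pi,x,a,a'$, where $V_{\max}\ge R_{\max}\ge1$.

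They conclude that with probability $1-\delta$, for all $\pi^\star$,
$$
J(\pi^\star)-J(\hat\pi)\lesssim\beta\,\mathcal C^{\pi^\star}+\frac{V_{\max}^2e^{4R_{\max}}\log(|\Pi|/\delta)}{\beta n}.\tag{2}
$$
We have dropped a third term, which is the geometric mean of these two. Tuning $\beta$ to $\pi^\star$ gives the first row of the table. Their Corollary 3.1 shows that one value of $\beta$ serves all comparators, and they leave open how to find it from data.

### 2.2 Insufficiency of Likelihood Fitting

The first assumption matters for χPO itself, and not only for its analysis.

**Proposition 2.1.** *There is an instance with two prompts and two responses in which the better response always wins with probability at least $0.52$, and the following holds. For every $\beta>0$, some class of two policies satisfies policy realizability and boundedness with $V_{\max}=1$. Yet with probability tending to one as $n\to\infty$, χPO has regret at least $1/4$ to a comparator with $\mathcal C^{\pi^\star}=2$.*

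The proof, in Appendix C, also shows that fitting one link shared by all prompts does not help.

## 3 χ²-Regularized Win-Rate Forecasting

### 3.1 Framework: Scores That Dominate the Reward

The *win rate* of a response is
$$
B(x,a)=\mathbb E_{a'\sim\pi_{\rm ref}(\cdot|x)}\big[P(a\succ a'|x)\big].\tag{3}
$$
For vectors $g,v\in\mathbb R^{\mathcal A}$, write $g\succeq v$ if
$$
g(a)-g(a')\ge v(a)-v(a')\quad\text{whenever }v(a)>v(a').
$$
For functions of $(x,a)$, the relation must hold at every prompt.

Given a score $b\in\mathbb R^{\mathcal A}$ and $\alpha>0$, define
$$
u_\alpha[b]=(b-\tau)_+,\qquad\text{where $\tau$ is the unique number with }\langle(b-\tau)_+,1\rangle=\alpha.\tag{4}
$$
The threshold $\tau$ is 1-Lipschitz in $b$ for the supremum norm, so $u_\alpha[b]$ is continuous in $b$. The density $u_\alpha[b]/\alpha$ maximizes $\langle w,b\rangle-\frac\alpha2\|w\|^2$. It is the χ²-regularized policy for $b$ (Huang et al., 2024, 2025).

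Lemma 5.1 will show that this policy has low regret whenever $b$ is close to any $g\succeq\kappa r^\star$. The learner therefore only has to approach a large convex set.

### 3.2 The χWF Algorithm

The algorithm takes a finite class $\mathcal R$ of functions $\mathcal X\times\mathcal A\to\mathbb R$ and parameters $\kappa,\alpha>0$.

**Corrections.** Fix $r\in\mathcal R$ and a prompt $x$. Let $f=\kappa r(x,\cdot)$ and $I=[\min f,\max f]$. Let $E$ be the finite-dimensional space of continuous functions $\psi:I\to\mathbb R$ that vanish at $\min f$ and are affine between consecutive values of $f$.

Let $\mathcal K_{r,x}$ be the set of pairs $(g,\psi)\in[0,1]^{\mathcal A}\times E$ such that every slope of $\psi$ is at least $1$ and
$$
g(a)-g(a')\ge\psi(f(a))-\psi(f(a'))\quad\text{whenever }f(a)>f(a').\tag{5}
$$
Here $\psi\circ f$ is a guess for $\kappa r^\star$, and $g$ is a win rate compatible with that guess. For a forecast $b\in[0,1]^{\mathcal A}$, set
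$$
\Phi_{r,x}(b,\psi)=\min_{\theta\in I}\Big\langle\tfrac12(f-\theta)_+-u_\alpha[b],\ \psi\circ f-\psi(\theta)\Big\rangle.\tag{6}
$$
This quantity bounds the overoptimization caused by acting on $b$ when the guess is right. The *correction* that $r$ proposes is
$$
G_{r,x}(b)=\text{the $g$-component of }\ \arg\min_{(g,\psi)\in\mathcal K_{r,x}}\Big\{\|g-b\|^2-\Phi_{r,x}(b,\psi)\Big\}.\tag{7}
$$
This is a convex program. If $\mathcal K_{r,x}$ is empty, we put $G_{r,x}(b)=b$. A candidate with implausibly large gaps thus abstains, which is why no bound like $V_{\max}$ is needed.

> **Algorithm 1 (χWF).**
>
> 1. For each comparison $t$, toss a fair coin and set $(a_t,y_t)$ to $(a_+,1)$ or $(a_-,0)$. Let $q_1$ be uniform on $\mathcal R$.
> 2. For $t=1,\dots,n$, define $b_t(x)\in[0,1]^{\mathcal A}$ at every prompt $x$ as a solution, chosen by a fixed rule, of
> $$b=\sum_{r\in\mathcal R}q_t(r)\,G_{r,x}(b).\tag{8}$$
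> With $h_{t,r}(x,\cdot)=G_{r,x}(b_t(x))-b_t(x)$, update
> $$q_{t+1}(r)=q_t(r)\Big(1+\tfrac13\,h_{t,r}(x_t,a_t)\big(y_t-b_t(x_t,a_t)\big)\Big).\tag{9}$$
> 3. Return $\hat\pi(a|x)=\pi_{\rm ref}(a|x)\cdot\frac1{\alpha n}\sum_{t=1}^nu_\alpha[b_t(x)](a)$.

Lemma 5.3 shows that every step is well defined.

### 3.3 Theoretical Guarantees

Our first assumption replaces the Bradley–Terry model.

**Assumption 3.1 (Informative win rates).** $B\succeq\kappa r^\star$.

**Example 3.1.** Suppose $P(a\succ a'|x)=F_x(r^\star(x,a)-r^\star(x,a'))$, where $F_x(z)-\kappa z$ is nondecreasing on $[-R_{\max},R_{\max}]$. Averaging over the opponent gives Assumption 3.1. The links $F_x$ may be unknown, discontinuous, and unrelated to one another. Bradley–Terry is the case $F_x=\sigma$, with $\kappa=e^{-R_{\max}}/4$.

A link need not exist. Adding to $P$ a skew-symmetric term whose rows have mean zero under $\pi_{\rm ref}$ leaves $B$ unchanged and can create cycles. The assumption also leaves free the order of responses with equal reward, such as two correct answers written in different styles.

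Our second assumption replaces realizability.

**Assumption 3.2 (Realizability up to a factor).** For some $\Lambda\ge1$ and $\bar r\in\mathcal R$, we have $\bar r\preceq r^\star\preceq\Lambda\bar r$. Equivalently, whenever $\bar r(x,a)\ge\bar r(x,a')$,
$$
\bar r(x,a)-\bar r(x,a')\le r^\star(x,a)-r^\star(x,a')\le\Lambda\big(\bar r(x,a)-\bar r(x,a')\big).
$$

The case $\Lambda=1$ is exact realizability up to a function of $x$. For $\Lambda>1$, every member of $\mathcal R$ may have constant squared error.

**Theorem 3.1 (Main result).** *Under Assumptions 3.1 and 3.2, for any $\alpha>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, χWF satisfies*
$$
J(\pi^\star)-J(\hat\pi)\le\frac1\kappa\left(\frac{\alpha\Lambda\,\mathcal C^{\pi^\star}}2+\frac{6\log(|\mathcal R|/\delta)}{\alpha n}\right)\quad\text{for all policies }\pi^\star.\tag{10}
$$
*For a given $\pi^\star$, the choice $\alpha=\sqrt{12\log(|\mathcal R|/\delta)/(\Lambda\mathcal C^{\pi^\star}n)}$ yields*
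$$
J(\pi^\star)-J(\hat\pi)\le\frac1\kappa\sqrt{\frac{12\,\Lambda\,\mathcal C^{\pi^\star}\log(|\mathcal R|/\delta)}n}.\tag{11}
$$

To compare with χPO, assume Bradley–Terry preferences and policy realizability. Take $\mathcal R=\{r_\pi:\pi\in\Pi\}$, $\Lambda=1$, $\kappa=e^{-R_{\max}}/4$ and $\alpha=\kappa\beta$. Then the right side of (10) is
$$
\frac{\beta\,\mathcal C^{\pi^\star}}2+\frac{96\,e^{2R_{\max}}\log(|\Pi|/\delta)}{\beta n}.
$$
This improves (2) and does not use boundedness. Moreover, $\alpha$ can be chosen independently of the value of $\beta$ at which $\Pi$ is realizable.

**Tuning the regularization parameter.** We now choose $\alpha$ from data. Let $n$ be even. Use half of the data to compute scores $s_1,\dots,s_T$, and let $x_1,\dots,x_m$, with $m=n/2$, be the prompts in the other half. For a level $L$, define $\hat\alpha$ and the output policy by
$$
\frac1{mT}\sum_{i,t}\big\|u_{\hat\alpha}[s_t(x_i)]\big\|^2=L,\qquad\frac{\hat\pi(\cdot|x)}{\pi_{\rm ref}(\cdot|x)}=\frac1{\hat\alpha T}\sum_tu_{\hat\alpha}[s_t(x)].\tag{12}
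$$
The left side of the first equation is $\hat\alpha^2$ times an empirical concentrability. The rule therefore tunes $\alpha$ to the learner's own coverage.

**Theorem 3.2 (All comparators at once).** *Suppose Assumption 3.2 holds with $\Lambda=1$, and $\kappa r^\star\preceq B\preceq\Gamma\kappa r^\star$ for known $\kappa>0$ and $\Gamma\ge1$. A variant of χWF followed by (12) ensures that with probability at least $1-\delta$, for all $\pi^\star$,*
$$
J(\pi^\star)-J(\hat\pi)\le\frac{20}\kappa\sqrt{\frac{\Gamma\,\mathcal C^{\pi^\star}\log(3|\mathcal R|/\delta)}n}.
$$

When the Bradley–Terry model does hold, χPO itself can supply the score.

**Theorem 3.3 (Post-processing χPO).** *Assume Bradley–Terry preferences and policy realizability at a given $\beta>0$. Let $\hat r$ be the implicit reward of the solution of (1) on half of the data. Apply (12) with $T=1$,*
$$
s(x,a)=\mathbb E_{a'\sim\pi_{\rm ref}(\cdot|x)}\,\mathrm{clip}_{R_{\max}}\big[\hat r(x,a)-\hat r(x,a')\big],\qquad L=\frac{320\,e^{R_{\max}}\log(3|\Pi|/\delta)}n.
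$$
*Then with probability at least $1-\delta$, for all $\pi^\star$,*
$$
J(\pi^\star)-J(\hat\pi)\le36\,e^{R_{\max}/2}\sqrt{\frac{\mathcal C^{\pi^\star}\log(3|\Pi|/\delta)}n}.
$$

This attains from data, with a smaller exponent, the guarantee for which Huang et al. (2024, Corollary 3.1) need an oracle choice of $\beta$.

**Additional remarks.** Theorem 3.1 needs little knowledge of $\kappa$. If $\kappa\in[2^{-K},1]$ is unknown, run χWF with slope $1$ and the class $\{2^{-k}r:0\le k\le K,\ r\in\mathcal R\}$, and apply the theorem to the reward $\kappa r^\star$. This doubles $\Lambda$ and adds $\log(K+1)$ to $\log|\mathcal R|$.

The theorem also tolerates violations of Assumption 3.1. If some $\tilde B$ with values in $[0,1]$ satisfies $\tilde B\succeq\kappa r^\star$, then (10) holds with the extra term $2\,\mathbb E_x\|B-\tilde B\|^2/(\kappa\alpha)$; see Remark D.1.

## 4 Understanding χWF: The Costs of Distortion and Adaptation

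### 4.1 The Minimax Regret

Extend Assumption 3.2 to $\Lambda=\infty$ by requiring only that $\bar r$ and $r^\star$ order the responses identically at each prompt, including ties.

A *design* is a tuple $(\mathcal X,\mathcal A,\pi_{\rm ref},\mathcal R)$ with $|\mathcal R|\le2^d$. An *instance* is a triple $(\rho,r^\star,P)$ with $R_{\max}=1$ that satisfies Assumptions 3.1 and 3.2. Define
$$
\mathfrak M=\sup_{\rm design}\ \inf_{\rm algorithm}\ \sup_{\rm instance}\ \mathbb E\Big[\sup_{\pi^\star:\ \mathcal C^{\pi^\star}\le C}J(\pi^\star)-J(\hat\pi)\Big].
$$

**Theorem 4.1.** *Let $\kappa\in(0,1/4]$, $\Lambda\in[1,\infty]$ and $C\ge4$, and let $d,n\ge1$ be integers. With $\eta=Cd/(\kappa^2n)$,*
$$
\mathfrak M\asymp\min\big\{1,\ \sqrt{\Lambda\eta},\ \eta^{1/3}\big\}.
$$
*The lower bound holds even when preferences follow a known linear link.*

Thus (11) is optimal whenever $n\ge\Lambda^3Cd/\kappa^2$. In the worst case, ignorance of the preference model costs only a constant factor.

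The factor $\sqrt\Lambda$ has a simple source. The gaps may be $\Lambda$ times larger on a hidden $1/\Lambda$ fraction of the prompts, and the comparator can spend all of its coverage there.

### 4.2 The Price of Adaptation

Theorem 3.1 needs no upper bound on the slope of the win rate, but Theorem 3.2 does. This difference is unavoidable.

**Theorem 4.2.** *Let $\Gamma\ge8$, $\kappa\in(0,1/4]$ and $n\ge\Gamma^3/\kappa^2$. There is a design with $|\mathcal R|\le\Gamma$ such that, for every algorithm, some instance satisfying the hypotheses of Theorem 3.2 and some comparator have*
$$
\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\gtrsim\frac1\kappa\sqrt{\frac{\Gamma\,\mathcal C^{\pi^\star}}n}.
$$

On this design, Theorem 3.1 attains $\kappa^{-1}\sqrt{C\log\Gamma/n}$ at any single coverage level $C$ fixed in advance. No algorithm attains this at all levels together. The obstacle is that a clear preference for a rare response may reflect either a large gain or a negligible one.

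## 5 Analysis of χWF: Proof of Theorem 3.1

We use three lemmas, proved in Appendix D. The first replaces the usual argument based on reward estimation error.

**Lemma 5.1.** *Let $b,g,v\in\mathbb R^{\mathcal A}$ with $g\succeq v$, and let $\alpha>0$. There is $c\in[\min v,\max v]$ such that $z=v-c$ satisfies*
$$
\tfrac12\|z_+\|^2-\langle u_\alpha[b],z\rangle\le\tfrac12\|g-b\|^2.
$$

Call $(\mathcal K,\Phi)$ a *certificate* at a prompt if:

- $\mathcal K$ is a compact convex subset of $[0,1]^{\mathcal A}\times E$, possibly empty, for a finite-dimensional space $E$;
- $\Phi:[0,1]^{\mathcal A}\times E\to\mathbb R$ is continuous, and concave in its second argument;
- for all $b\in[0,1]^{\mathcal A}$ and $(g,\psi)\in\mathcal K$,
$$
\Phi(b,\psi)\le\tfrac12\|g-b\|^2.\tag{13}
$$

**Lemma 5.2.** *Each pair $(\mathcal K_{r,x},\Phi_{r,x})$ of Section 3.2 is a certificate. Under Assumptions 3.1 and 3.2 with $\Lambda<\infty$, every prompt $x$ has a $\psi_x^\star$ with $(B(x,\cdot),\psi_x^\star)\in\mathcal K_{\bar r,x}$ such that, for all forecasts $b$ and densities $w$,*
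$$
\big\langle\alpha w-u_\alpha[b],\ \kappa r^\star\big\rangle\le\frac{\Lambda\alpha^2}2\|w\|^2+\Phi_{\bar r,x}(b,\psi_x^\star).
$$

The last lemma controls $\Phi$ at $\psi_x^\star$, although the learner never estimates $\psi_x^\star$.

**Lemma 5.3.** *For any family of certificates $(\mathcal K_{r,x},\Phi_{r,x})$, steps (7)–(9) are well defined. Suppose that $\bar r\in\mathcal R$ and $(\psi_x^\star)_x$ satisfy $(B(x,\cdot),\psi_x^\star)\in\mathcal K_{\bar r,x}$ for all $x$. Then with probability at least $1-\delta$,*
$$
\sum_{t=1}^n\mathbb E_x\Big[\Phi_{\bar r,x}(b_t(x),\psi_x^\star)+\tfrac12\|h_{t,\bar r}(x,\cdot)\|^2\Big]\le6\log(|\mathcal R|/\delta).
$$

**Proof of Theorem 3.1.** Apply Lemma 5.2 with $w=\pi^\star/\pi_{\rm ref}$ and $b=b_t(x)$, and average over $x$ and $t$. This gives
$$
\alpha\kappa\big(J(\pi^\star)-J(\hat\pi)\big)\le\frac{\Lambda\alpha^2}2\,\mathcal C^{\pi^\star}+\frac1n\sum_{t=1}^n\mathbb E_x\,\Phi_{\bar r,x}(b_t(x),\psi_x^\star).
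$$
On the event of Lemma 5.3, the last term is at most $6\log(|\mathcal R|/\delta)/n$. That event does not depend on $\pi^\star$. Dividing by $\alpha\kappa$ proves (10), and (11) follows by substitution. ∎

## 6 Discussion

The protection that χ²-regularization gives against overoptimization does not depend on a parametric preference model or on exact realizability. It is enough that win rates respond to the reward and that the class gets reward gaps right within a constant factor.

The main open question is computational: can (11) be attained with polynomially many supervised learning calls over $\mathcal R$? We have also left open the optimal joint dependence on $\Lambda$ and $\Gamma$ when competing with all comparators at once. Finally, we do not claim that the exponential factor in Theorem 3.3 is optimal.

# Part I: Additional Results

## A Additional Related Work

**Offline alignment with a known link.** Zhan et al. (2023) obtain single-policy guarantees that scale with the inverse slope of a known link, by optimizing against a confidence set of rewards. Weng et al. (2025) analyze variants of χPO under private and corrupted labels, retaining the underlying Bradley–Terry model, $V_{\max}$ and $e^{2R_{\max}}$. In the tabular case, Barla et al. (2026) obtain $\tilde O\big(\sqrt{\mathcal C^{\pi^\star}e^{R_{\max}}|\mathcal X||\mathcal A|^2/n}\big)$ without knowing the coverage or the data distribution. Theorem 3.3 has the same exponent for general classes, but uses knowledge of $\pi_{\rm ref}$.

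**Unknown links.** The closest work is Kallus (2025). It assumes one link shared by all prompts and exact realizability, and recovers the divergence-constrained optimal policy under identification conditions. That policy need not be identified in our setting, so we bound regret directly. Zhang and Ying (2025) treat an unknown link with interactive queries.

**General preferences.** Azar et al. (2024) and Sriraman and Block (2026) use the win rate as the objective. Our objective remains the reward, and a policy can gain in average win rate while losing reward. The impossibility theorem of Huang et al. (2024) for general preferences concerns the duality gap of a game, so it does not conflict with Theorem 3.1.

**Sources of techniques.** Fixed points like (8) are standard for second-guessing experts and internal regret (Vovk, 2007; Chernov et al., 2010; Blum and Mansour, 2007). The update (9) has the form of Prod (Cesa-Bianchi et al., 2007). Acting on a forecast that only passes selected tests is the idea behind omniprediction (Gopalan et al., 2022). Paying only for the number of groups of models appears in Liu et al. (2025). Assumption 3.2 resembles the gap-adjusted misspecification of Liu et al. (2023).

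Huang et al. (2025) normalize (4) using samples, which inspired Appendix B. They also find a cube-root rate for Best-of-N with a fixed reward model, a counterpart of the $\eta^{1/3}$ in Theorem 4.1. Rule (12) is the stationarity condition for a square-root coverage penalty; Lee et al. (2026) use a penalty of that kind.

## B Implementing χWF from Samples

**Proposition B.1.** *Let $\mathcal A$ be countable. Using only $N$ samples from $\pi_{\rm ref}$ per prompt and evaluations of members of $\mathcal R$, one can attain (10) with $\mathcal C^{\pi^\star}+1$ in place of $\mathcal C^{\pi^\star}$ and the extra term $\kappa^{-1}\sqrt{\mathcal C^{\pi^\star}/N}$.*

Taking $N=n$ preserves (11) up to a constant.

**Proof.** Define a lifted problem whose prompts are $(x,a_1,\dots,a_N)$, with the $a_i$ drawn independently from $\pi_{\rm ref}(\cdot|x)$. Its responses are the indices $i$, and its reference policy is uniform. Lift $(x_t,a_t,y_t)$ by inserting $a_t$ at a uniform position among $N-1$ fresh samples. The label of response $i$ then has mean $B(x,a_i)$.

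Both assumptions are inherited. The proof of Theorem 3.1 uses $B$ only as the conditional mean of the label, so it applies to the lifted problem.

Given $w=\pi^\star/\pi_{\rm ref}$, let $\bar w=\frac1N\sum_iw(a_i)$ and
$$
\tilde w(i)=\frac{w(a_i)}{\max\{1,\bar w\}}+(1-\bar w)_+ .
$$
This is a lifted density with $\|\tilde w\|^2\le1+\frac1N\sum_iw(a_i)^2$. Its concentrability is therefore at most $\mathcal C^{\pi^\star}+1$.

Shift $r^\star(x,\cdot)$ to have infimum zero, which changes no regret. Assumption 3.1 then gives $r^\star\le1/\kappa$, and hence
$$
\langle\tilde w,r^\star\rangle\ge\frac1N\sum_iw(a_i)r^\star(x,a_i)-\frac{(\bar w-1)_+}\kappa .
$$
Take expectations and use $\mathbb E(\bar w-1)^2\le\mathcal C^{\pi^\star}/N$. ∎

# Part II: Proofs

## C Proof of Proposition 2.1

Let $\rho$ be uniform on $\{x_1,x_2\}$ and $\pi_{\rm ref}$ uniform on $\{0,1\}$. Set $r^\star(x,a)=a$, $P(1\succ0|x_1)=\sigma(1)$ and $P(1\succ0|x_2)=0.52$. Let $r'$ agree with $r^\star$ at $x_1$, with $r'(x_2,0)=1/4$ and $r'(x_2,1)=0$. Let $\Pi$ consist of the two policies whose implicit rewards are $r^\star$ and $r'$ up to shifts. They exist because $\phi$ is a continuous increasing bijection from $(0,\infty)$ to $\mathbb R$.

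Up to a common positive factor and additive constant, the expected log loss of a model is the sum over the two prompts of the Bernoulli divergence $\mathrm{kl}$ from the truth. For $r'$ this sum is
$$
\mathrm{kl}\big(0.52\,\|\,\sigma(-\tfrac14)\big)\le\frac{(0.52-\sigma(-1/4))^2}{\sigma(1/4)\,\sigma(-1/4)}<0.03.
$$
Under any shared link, $r^\star$ predicts the same probability $q$ at both prompts. By Pinsker's inequality its sum is at least
$$
2(\sigma(1)-q)^2+2(0.52-q)^2\ge(\sigma(1)-0.52)^2>0.04.
$$
By the law of large numbers, χPO selects $r'$ with probability tending to one. Its policy plays $0$ at $x_2$ with probability above $1/2$. Compare with the policy that always plays $1$. ∎

## D Proofs for Sections 3 and 5

### D.1 Proofs of the Supporting Lemmas

**Proof of Lemma 5.1.** Since $g\succeq v$, the inequality $g(a)\ge g(a')$ implies $0\le v(a)-v(a')\le g(a)-g(a')$. Hence $v=\zeta\circ g$ for a nondecreasing 1-Lipschitz function $\zeta:\mathbb R\to[\min v,\max v]$, obtained by linear interpolation and constant extension.

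Write $u=u_\alpha[b]=(b-\tau)_+$ and take $c=\zeta(\tau)$. At every response, $z$ lies between $0$ and $g-\tau$. We show pointwise that $\frac12z_+^2-uz\le\frac12(g-b)^2$.

- If $z<0$, then $-uz\le(b-\tau)_+(\tau-g)\le\frac14(b-g)^2$.
- If $0\le z\le u$, the left side is nonpositive.
- If $z>u$, the left side is at most $\frac12(z-u)^2$, and $0<z-u\le(g-\tau)-(b-\tau)=g-b$.

Averaging under $\pi_{\rm ref}$ finishes the proof. ∎

**Proof of Lemma 5.2.** The set $\mathcal K_{r,x}$ is defined by finitely many non-strict linear inequalities. It is bounded because (5) forces $0\le\psi\le1$. The expression in (6) is jointly continuous in $(b,\psi,\theta)$ and linear in $\psi$. Its minimum over the compact interval $I$ is therefore continuous, and concave in $\psi$.

To prove (13), let $(g,\psi)\in\mathcal K_{r,x}$, so that $g\succeq\psi\circ f$. Take $c$ from Lemma 5.1 with $v=\psi\circ f$, and choose $\theta\in I$ with $\psi(\theta)=c$. The vector $z=\psi\circ f-\psi(\theta)$ has the sign of $f-\theta$, and $(f-\theta)_+\le z_+$ because the slopes are at least $1$. Thus
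$$
\Phi_{r,x}(b,\psi)\le\tfrac12\|z_+\|^2-\langle u_\alpha[b],z\rangle\le\tfrac12\|g-b\|^2.
$$

Now let $f=\kappa\bar r(x,\cdot)$. By Assumption 3.2, $\kappa r^\star(x,\cdot)$ equals $\psi_x^\star\circ f$ plus a constant, for some $\psi_x^\star\in E$ with slopes in $[1,\Lambda]$. By Assumption 3.1, $(B(x,\cdot),\psi_x^\star)$ satisfies (5).

Fix any $\theta\in I$ and put $z=\psi_x^\star\circ f-\psi_x^\star(\theta)$. Then $z_+^2\le\Lambda(f-\theta)_+\,z$ pointwise. Since $\alpha w-u_\alpha[b]$ has mean zero and $w\ge0$,
$$
\begin{aligned}
\langle\alpha w-u_\alpha[b],\kappa r^\star\rangle&=\langle\alpha w-u_\alpha[b],z\rangle\\
&\le\frac{\Lambda\alpha^2}2\|w\|^2+\frac{\|z_+\|^2}{2\Lambda}-\langle u_\alpha[b],z\rangle\\
&\le\frac{\Lambda\alpha^2}2\|w\|^2+\big\langle\tfrac12(f-\theta)_+-u_\alpha[b],\,z\big\rangle .
\end{aligned}
$$
Minimizing over $\theta$ gives the claim. ∎

**Proof of Lemma 5.3.**

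*The algorithm is well defined.* For nonempty $\mathcal K_{r,x}$, the objective in (7) is continuous and convex on a compact convex set. All minimizers have the same $g$-component, since otherwise a midpoint would do strictly better.

If $b^k\to b$, every limit point of minimizers at $b^k$ is a minimizer at $b$. Hence $G_{r,x}$ is continuous, and Brouwer's theorem gives a solution of (8) in $[0,1]^{\mathcal A}$.

Equation (8) says that $\sum_rq_t(r)h_{t,r}=0$, so (9) preserves the total weight. Each multiplier is at least $2/3$. Thus every $q_t$ is a probability vector.

*A first-order inequality.* Fix $t$ and $x$, and drop subscripts. Let $(g,\psi)$ solve (7) for $\bar r$ at $b=b_t(x)$, and let $h=g-b$. Move a fraction $\lambda\in(0,1]$ of the way from $(g,\psi)$ to the feasible point $(B,\psi^\star)$. Optimality and concavity give
$$
0\le2\lambda\langle h,B-g\rangle+\lambda^2\|B-g\|^2-\lambda\big(\Phi(b,\psi^\star)-\Phi(b,\psi)\big).
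$$
Divide by $\lambda$ and let $\lambda\to0$. Using (13) and $B-g=(B-b)-h$, we obtain
$$
\Phi(b,\psi^\star)+\tfrac12\|h\|^2\le2\langle h,B-b\rangle-\|h\|^2.\tag{14}
$$

*Concentration.* Given $x$, the winner equals $a$ with probability $2\pi_{\rm ref}(a|x)B(x,a)$. The loser equals $a$ with probability $2\pi_{\rm ref}(a|x)(1-B(x,a))$. Hence $a_t\sim\pi_{\rm ref}(\cdot|x_t)$ and $\mathbb E[y_t\mid x_t,a_t]=B(x_t,a_t)$.

Write $h_t=h_{t,\bar r}$ and $X_t=h_t(x_t,a_t)(y_t-b_t(x_t,a_t))\in[-1,1]$. Let $\mathbb E_t$ condition on the first $t-1$ rounds, which determine $b_t$ and $h_t$. Then
$$
\mathbb E_tX_t=\mathbb E_x\langle h_t,B-b_t\rangle,\qquad\mathbb E_tX_t^2\le\mathbb E_x\|h_t\|^2 .
$$
Let $m_t=\mathbb E_t(1+X_t/3)^{-1}$. The product $\prod_t\big(m_t(1+X_t/3)\big)^{-1}$ has mean one. By Markov's inequality, with probability at least $1-\delta$,
$$
\prod_tm_t^{-1}\le\frac1\delta\prod_t(1+X_t/3)=\frac{q_{n+1}(\bar r)}{\delta\,q_1(\bar r)}\le\frac{|\mathcal R|}\delta .
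$$
For $s\ge-1/3$ we have $(1+s)^{-1}\le1-s+\frac32s^2$. Therefore $-\log m_t\ge1-m_t\ge\frac13\mathbb E_tX_t-\frac16\mathbb E_tX_t^2$. Summing gives
$$
\sum_t\mathbb E_x\big[2\langle h_t,B-b_t\rangle-\|h_t\|^2\big]\le6\log(|\mathcal R|/\delta).\tag{15}
$$
Combining (14) and (15) proves the lemma. ∎

**Remark D.1.** Inequality (15) uses no assumption on $B$. If only $\tilde B\succeq\kappa r^\star$, then (14) holds with $\tilde B$ in place of $B$. The bound $2\langle h,\tilde B-B\rangle\le\frac12\|h\|^2+2\|\tilde B-B\|^2$ then gives the extension stated in Section 3.3.

### D.2 Proofs of Theorems 3.2 and 3.3

Both theorems follow from one lemma about rule (12).

**Lemma D.1.** *Let $s_1,\dots,s_T$ be fixed scores with values in an interval of length $D$. Suppose there are functions $g_t$ with*
$$
\kappa r^\star\preceq g_t\preceq\Gamma\kappa r^\star,\qquad\frac1T\sum_t\mathbb E_x\|g_t-s_t\|^2\le\varepsilon^2,
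$$
*where $\Gamma\ge1$ and $\varepsilon^2\ge D^2\log(3/\delta)/m$. Apply (12) with $L=4\Gamma\varepsilon^2$ and $m$ fresh prompts. With probability at least $1-2\delta/3$, every $\pi^\star$ satisfies*
$$
J(\pi^\star)-J(\hat\pi)\le4\kappa^{-1}\varepsilon\sqrt{\Gamma\,\mathcal C^{\pi^\star}}.
$$

**Proof.** *Calibration.* Let $Y_\alpha(x)=\frac1T\sum_t\|u_\alpha[s_t(x)]\|^2$. Each $u_\alpha[s_t(x)]$ has mean $\alpha$ and range at most $D$. Hence $Y_\alpha-\alpha^2\in[0,D^2/4]$ and $Y_\alpha\le\alpha(\alpha+D)$. It follows that $V(\alpha)=\mathbb E_xY_\alpha$ and its empirical version $\hat V(\alpha)$ increase continuously and strictly from $0$ to $\infty$. In particular, $\hat\alpha$ exists and is unique.

Define $\alpha_-$ and $\alpha_+$ by $V(\alpha_-)=L/2$ and $V(\alpha_+)=2L$. We have $\mathrm{Var}(Y_\alpha)\le D^2V(\alpha)/4$. By Bernstein's inequality, each of the events $\hat V(\alpha_-)\ge L$ and $\hat V(\alpha_+)\le L$ has probability at most $\exp(-3mL/(4D^2))\le\delta/3$. Outside these events, $U=\sqrt{V(\hat\alpha)}$ satisfies
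$$
2\Gamma\varepsilon^2\le U^2\le8\Gamma\varepsilon^2.
$$

*Regret.* For each $(t,x)$, write $\kappa r^\star=\zeta\circ g_t$, where $\zeta:\mathbb R\to\mathbb R$ is piecewise linear with slopes in $[1/\Gamma,1]$. Put
$$
u=u_{\hat\alpha}[s_t]=(s_t-\tau)_+,\qquad e=g_t-s_t,\qquad z=\kappa r^\star-\zeta(\tau).
$$
Below, $\mathbb E$ averages over uniform $t$, $x\sim\rho$ and $a\sim\pi_{\rm ref}(\cdot|x)$.

Where $u>0$ we have $g_t-\tau=u+e$, so $z\ge(u+e)/\Gamma-(u+e)_-$. Also $u\,(u+e)_-\le e^2/4$. By Cauchy–Schwarz,
$$
\mathbb E[uz]\ge\frac{U(U-\varepsilon)}\Gamma-\frac{\varepsilon^2}4\ge\Big(2-\sqrt2-\frac14\Big)\varepsilon^2\ge0.
$$
Moreover, $z_+\le(g_t-\tau)_+\le u+|e|$. With $w=\pi^\star/\pi_{\rm ref}$, we conclude that
$$
\kappa\big(J(\pi^\star)-J(\hat\pi)\big)=\mathbb E[wz]-\frac{\mathbb E[uz]}{\hat\alpha}\le\sqrt{\mathcal C^{\pi^\star}}\,(U+\varepsilon)\le4\varepsilon\sqrt{\Gamma\,\mathcal C^{\pi^\star}}.\qquad∎
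$$

**Proof of Theorem 3.2.** Run (7)–(9) on the first $T=n/2$ comparisons with the following certificates. Take $E=\{0\}$ and $\Phi=0$. With $f=\kappa r(x,\cdot)$, let $\mathcal K_{r,x}$ consist of the pairs $(g,0)$ with $g\in[0,1]^{\mathcal A}$ and
$$
f(a)-f(a')\le g(a)-g(a')\le\Gamma\big(f(a)-f(a')\big)\quad\text{whenever }f(a)\ge f(a').
$$
For $r=\bar r$, these constraints say that $\kappa r^\star\preceq g\preceq\Gamma\kappa r^\star$, and $B$ satisfies them.

Put $s_t=b_t$ and $g_t=b_t+h_{t,\bar r}$. By Lemma 5.3, with probability at least $1-\delta/3$, the hypotheses of Lemma D.1 hold with $D=1$ and $\varepsilon^2=24\log(3|\mathcal R|/\delta)/n$. Apply that lemma and use $4\sqrt{24}<20$. ∎

**Proof of Theorem 3.3.** Write $R=R_{\max}$. For $\pi\in\Pi$, let $p_\pi$ be the label distribution modeled in (1), and let $p^\star$ be the true one. By realizability, $p^\star$ is among the $p_\pi$. Let
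$$
H_\pi^2=\mathbb E_{x,a,a'}\sum_y\big(\sqrt{p_\pi(y)}-\sqrt{p^\star(y)}\big)^2 .
$$
On $m=n/2$ samples, the square root of the likelihood ratio of $p_\pi$ to $p^\star$ has mean $(1-H_\pi^2/2)^m\le e^{-mH_\pi^2/2}$. The maximizer of (1) has likelihood ratio at least one. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ it satisfies $H^2\le4\log(3|\Pi|/\delta)/n$.

Let $\vartheta(z)=\arcsin\sqrt{\sigma(z)}$. This function is increasing, and $\vartheta'(z)=1/(4\cosh(z/2))\ge e^{-R/2}/4$ on $[-R,R]$. For $z^\star\in[-R,R]$ and any $z$, the squared Hellinger distance between the two corresponding label distributions is
$$
4\sin^2\frac{\vartheta(z)-\vartheta(z^\star)}2\ \ge\ \frac45\big(\vartheta(z)-\vartheta(z^\star)\big)^2\ \ge\ \frac{e^{-R}}{20}\big(\mathrm{clip}_R[z]-z^\star\big)^2 .
$$
The first inequality holds because the two angles differ by at most a right angle. The second holds because $\mathrm{clip}_R[z]$ lies between $z^\star$ and $z$.

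Let $g=r^\star-\langle r^\star,1\rangle$. Apply the display to the clipped fitted gap $z$ and the true gap $z^\star$, and use Jensen's inequality over $a'$. This gives
$$
\mathbb E_x\|s-g\|^2\le\varepsilon^2:=\frac{80\,e^R\log(3|\Pi|/\delta)}n .
$$
Apply Lemma D.1 with $\kappa=\Gamma=1$ and $D=2R$. Its condition on $\varepsilon$ holds because $R^2\le e^R$. Finally, $4\sqrt{80}<36$. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 4.1: Upper Bound

The bound $1$ is trivial. For fixed $\alpha$, χWF does not depend on $\delta$. Integrating the tail in (10) therefore bounds the expected regret, with $\log|\mathcal R|+1\le2d$ in place of $\log(|\mathcal R|/\delta)$. Optimizing $\alpha$ gives $O(\sqrt{\Lambda\eta})$.

It remains to obtain $O(\eta^{1/3})$ when $\eta\le1$, using only that $\bar r$ and $r^\star$ order responses identically. Let $M\ge1$, and let $w_{r,x}$ maximize $\langle w,r(x,\cdot)\rangle$ over densities $w\le M$. In the definition of $\mathcal K_{r,x}$, allow all nonnegative slopes. Replace (6) by
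$$
\Phi_{r,x}(b,\psi)=\big\langle\alpha w_{r,x}-u_\alpha[b],\ \psi\circ f\big\rangle-\frac{\alpha^2M}2 .
$$
This function is continuous, and affine in $\psi$. Take $z$ from Lemma 5.1 with $v=\psi\circ f$. Since $\|w_{r,x}\|^2\le M$, we have $\langle\alpha w_{r,x},z\rangle\le\alpha^2M/2+\|z_+\|^2/2$, and (13) follows. So these are certificates.

Because the orders agree, $\kappa r^\star$ equals $\psi_x^\star\circ(\kappa\bar r)$ up to a constant for a strictly increasing $\psi_x^\star\in E$. Assumption 3.1 gives $(B,\psi_x^\star)\in\mathcal K_{\bar r,x}$. Let $\pi_M$ be the policy with densities $w_{\bar r,x}$. Integrating the tail in Lemma 5.3 yields
$$
\mathbb E\big[J(\pi_M)-J(\hat\pi)\big]\le\frac1\kappa\Big(\frac{\alpha M}2+\frac{12d}{\alpha n}\Big).
$$

The maximizers that define $w_{r,x}$ depend only on the order of $r(x,\cdot)$. Hence $\pi_M$ maximizes $J$ among policies with density at most $M$. Any density $w$ can be capped at $M$ and then completed to a density bounded by $M$. This loses at most $\langle(w-M)_+,1\rangle\le\|w\|^2/(4M)$ in value. Therefore $J(\pi^\star)-J(\pi_M)\le C/(4M)$.

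After optimizing $\alpha$, the total is $O\big(C/M+\sqrt{M\eta/C}\big)$. Take $M=C\eta^{-1/3}$. ∎

### E.2 Proof of Theorem 4.1: Lower Bound

This proof and the next use $\mathcal A=\{0,1\}$, $\pi_{\rm ref}(1|x)=p$, and rewards with $r(x,0)=1/2$. Call $r(x,1)-r(x,0)$ the *gap*. We use three elementary facts:

- $B(x,1)-B(x,0)=P(1\succ0|x)-\frac12$.
- A comparison involves two distinct responses with probability at most $2p$.
- For $|\gamma|\le1/8$, we have $\mathrm{kl}(\frac12+\gamma\,\|\,\frac12-\gamma)\le4\gamma^2/(\frac14-\gamma^2)\le18\gamma^2$.

*Construction.* Set
$$
m=\max\big\{1,\lfloor\min\{\Lambda,\eta^{-1/3}\}\rfloor\big\},\qquad\Delta=\tfrac1{48}\min\{1,\sqrt{m\eta}\},\qquad p=\frac2{mC},
$$
and $N=16m(n+1)^2$. Then $m\le\Lambda$, $m\Delta\le1/48$, $p\le1/2$, and $\Delta\gtrsim\min\{1,\sqrt{\Lambda\eta},\eta^{1/3}\}$.

Prompts $x=(i,j,k)$ are uniform on $[d]\times[N]\times[m]$. Draw signs $\nu\in\{\pm1\}^d$ and indices $K\in[m]^{d\times N}$ uniformly and independently. Let $\omega(x)=m$ if $k=K_{ij}$, and $\omega(x)=1$ otherwise. The true gap is $\nu_i\Delta\,\omega(x)$, and
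$$
P(1\succ0|x)=\tfrac12+\kappa\nu_i\Delta\,\omega(x).
$$
The class $\mathcal R$ contains, for each $\nu$, the reward with gaps $\nu_i\Delta$. Both assumptions hold for every $(\nu,K)$.

*The comparator.* Let $\pi^\star$ play $1$ exactly when $\nu_i=1$ and $k=K_{ij}$. Then
$$
\mathcal C^{\pi^\star}\le\frac1{1-p}+\frac1{mp}\le2+\frac C2\le C,\qquad\mathbb EJ(\pi^\star)=\frac12+\frac\Delta2 .
$$

*The learner.* For a fresh prompt $x_0=(i_0,j_0,k_0)$,
$$
\mathbb EJ(\hat\pi)=\tfrac12+\Delta\,\mathbb E\big[\nu_{i_0}\,\omega(x_0)\,\hat\pi(1|x_0)\big].
$$
Consider an idealized experiment in which $K$ is redrawn independently for each of the $n+1$ prompts. The two experiments can be coupled to agree unless two prompts share $(i,j)$, which has probability at most $(n+1)^2/N$. The integrand is at most $m$ in absolute value. So passing to the idealized experiment changes the last expectation by at most $1/8$.

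In the idealized experiment, $\omega(x_0)$ is independent of $\nu$, $x_0$ and the data, and has mean $\bar\omega=2-1/m\le2$. Given $\nu$, the data has the i.i.d. law $Q_\nu$ with $P(1\succ0|x)=\frac12+\kappa\nu_i\Delta\bar\omega$. If $\nu$ and $\nu'$ differ in one coordinate, then
$$
\mathrm{KL}(Q_\nu\|Q_{\nu'})\le n\cdot\frac{2p}d\cdot18(2\kappa\Delta)^2=\frac{288\Delta^2}{m\eta}\le\frac18 .
$$
By Pinsker's inequality their total variation distance is at most $1/4$. Pairing sign vectors that differ in coordinate $i_0$ gives $\mathbb E[\nu_{i_0}\hat\pi(1|x_0)]\le1/8$. The idealized expectation is thus at most $\bar\omega/8\le1/4$.

The average regret is at least $\Delta(\frac12-\frac14-\frac18)=\Delta/8$, so some $(\nu,K)$ has at least this expected regret. ∎

### E.3 Proof of Theorem 4.2

Let $m=\lfloor\Gamma/4\rfloor$, so that $m\ge\max\{2,\Gamma/8\}$. Set
$$
p=\Gamma^{-2},\qquad\Delta=\frac1{24\kappa}\sqrt{\frac m{np}}\le\frac1{48}.
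$$
Prompts are uniform on $[m]$. For $j\in[m]$, let $P_j(1\succ0|x)$ equal $\frac12-\kappa\Delta$ at $x=j$ and $\frac12+\kappa\Delta$ elsewhere.

Define two rewards with gap $-\Delta$ at $x=j$. At all other prompts, $r_j$ has gap $\Delta$ and $r_j'$ has gap $\Delta/\Gamma$. Let $\mathcal R$ consist of these $2m$ rewards. Both $(r_j,P_j)$ and $(r_j',P_j)$ satisfy the hypotheses of Theorem 3.2, and they generate the same data law $Q_j$. For $j\ne k$,
$$
\mathrm{KL}(Q_j\|Q_k)\le n\cdot\frac2m\cdot2p\cdot18\kappa^2\Delta^2=\frac18,
$$
so the total variation distance is at most $1/4$.

*Case 1: $\mathbb E_{Q_j}\hat\pi(1|j)\ge1/2$ for some $j$.* Take $r^\star=r_j'$ and the comparator that always plays $0$. Its concentrability is at most $2$, and the expected regret is at least
$$
\frac\Delta{2m}-\frac\Delta\Gamma\ge\frac\Delta\Gamma=\frac1{24\kappa}\sqrt{\frac mn}.
$$

*Case 2: $\mathbb E_{Q_k}\hat\pi(1|k)<1/2$ for all $k$.* Then $\mathbb E_{Q_1}\hat\pi(1|k)\le3/4$ for all $k$. Take $r^\star=r_1$ and its optimal policy, whose concentrability is at most $1/p$. The expected regret is at least
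$$
\frac{m-1}m\cdot\frac\Delta4\ge\frac\Delta8\ge\frac1{192\kappa}\sqrt{\frac{m\,\mathcal C^{\pi^\star}}n}.
$$

Since $m\ge\Gamma/8$, both cases give the claim. ∎
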